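# Learning Planar Networks from Four Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a network obeying the conservation law $X_t=LY_t$, where the latent injections $X_t$ are wide-sense stationary with known spectral density. Existing guarantees for this model use the potentials $Y_t$ at all $p$ nodes. We ask how few nodes need to be observed when the injection spectra are sufficiently diverse.

For planar networks with generic parameters and known shunts, the answer can be independent of both size and degree. When the graph is known, we characterize exactly which sensor sets determine the conductances. In particular, any three sensors suffice for a 3-connected planar network. When the graph is unknown, we show that any four sensors determine a 4-connected planar network, topology included, as the unique sparsest explanation of the observed spectrum. Four is optimal, and white injections would require at least $\sqrt{p-1}$ sensors. For a fixed network, we obtain consistent support recovery and root-$n$ estimation.

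## 1 Introduction

In electrical, hydraulic and thermal networks, the flow on an edge is driven by a difference of potentials. Balancing linearized flows against external injections gives $X_t=LY_t$, where $L$ is a weighted Laplacian with shunts. Rayas, Cheng, Anguluri, Deka and Dasarathy [1] study how to learn $L$ when $X_t$ is a latent wide-sense stationary (WSS) process with known spectral density.

Their estimator reads every node but uses a single frequency, and their guarantees hold at whichever frequency is chosen. The other frequencies are therefore spare. We ask whether they can be traded for sensors.

**Sensor problem:** *Suppose that potentials are recorded only on a set $S$ of nodes. For which $S$ does their spectrum determine the entire matrix $L$?*

Diverse injection spectra reveal the columns of $L^{-1}$ indexed by $S$. These columns place each node at a point of $\mathbb R^{|S|}$, and an undetectable change of conductances is a self-stress of the resulting bar framework. Three difficulties remain.

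1. The framework need not be generic, even when the network is. For a cubic graph with three sensors, its $3p$ coordinates depend on only $5p/2$ parameters. Theorems on generic frameworks do not apply directly.
2. Solving for one row of $L$ at a time needs as many sensors as the largest degree, which is unbounded for planar graphs.
3. When the topology is unknown, a competing network need not be planar.

### 1.1 Main contributions

*1) An exact sensor criterion.* For every connected planar graph and every sensor set, a count of edges and disjoint paths decides whether generic conductances are identifiable (Theorem 1).

*2) Topology from four sensors.* If no set of two or more unobserved nodes has fewer than four neighbors, the topology is identifiable as well. Under the count alone, we recover the response of every node that has four internally disjoint paths to distinct sensors (Theorem 2).

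*3) Estimation.* A minimum-distance estimator recovers the support and has error $O_P(n^{-1/2})$ (Corollary 1).

### 1.2 Related work

**1.2.1 Conservation laws and hidden nodes.** The estimators of [1, 2] observe all nodes. Methods for radial grids work from measurements at all terminal nodes [3, 4]. The inverse problem for circular planar networks [5] uses only a boundary response matrix, so it needs order $\sqrt{|E|}$ boundary nodes. We assume more about the injections than these works, and in exchange need only a constant number of sensors on well-connected planar graphs.

**1.2.2 Network identifiability.** Hendrickx, Gevers and Bazanella [6] characterize generic identifiability for a known directed graph with all nodes excited and some measured. Their parameters are not tied by symmetry, and their criterion needs at least as many sensors as the largest out-degree. Van Waarde, Tesi and Camlibel [7] give a sufficient condition for undirected networks with node dynamics. Our networks are static.

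**1.2.3 Rigidity.** Rin, Shames, Petersen and Ratnam [8] connected admittance estimation to the rigidity matrix, for complete graphs and generic voltage data. Generic planar frameworks in $\mathbb R^3$ have no self-stress [9], but frameworks in equilibrium can have more stresses than generic ones [10].

Our contraction argument adapts Whiteley's vertex splitting [11], and its combination with clique separations by Nevo [12], to frameworks in equilibrium. For triangulations, the resulting lemma is closely related to the global rigidity theorem of Jordán and Tanigawa [13]. We also cover planar graphs that are not rigid, and arbitrary sensor sets. The first part of Lemma 2 is a version of the rubber-band theorem of Linial, Lovász and Wigderson [14]. Separating sources by their spectra is classical [15].

*Notation.* For a graph $G=(V,E)$ with $V=[p]$, let $E(U)$ be the set of edges inside $U$, and let $N(U)$ be the set of neighbors of $U$ outside $U$. We write $W_U$ for the rows of a matrix $W$ indexed by $U$, and $I_S$ for the columns of the identity indexed by $S$. The vectors $e_i$ are the standard basis, and $b_{ij}=e_i-e_j$. A symmetric matrix is *supported on* a graph if its off-diagonal entries vanish on all non-edges.

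**Organization of the paper:** Section 2 sets up the problem. Section 3 states the results and the main lemmata. Sections 4–6 give examples, connections and open questions. Proofs are in Appendix A.

## 2 Preliminaries and Problem Setup

A *network on $G$* is a matrix
$$L=\sum_{ij\in E}w_{ij}b_{ij}b_{ij}^\top+\operatorname{diag}(s),$$
with conductances $w_{ij}>0$ and shunts $s_i>0$. The shunts are the diagonal perturbation of [1, Remark 1], and $L\mathbf 1=s$. The inverse $L^{-1}$ is entrywise nonnegative, and positive if $G$ is connected.

The network is *generic* if its $|E|+p$ parameters are algebraically independent over $\mathbb Q$. Almost all networks are generic. We repeatedly use the following fact.

**(G)** A matrix whose entries are rational functions over $\mathbb Q$ of a symmetric matrix supported on $G$ attains its maximum rank at every generic network on $G$, and hence in a neighborhood of it.

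Fix a nonempty set $S$ of $k$ *sensors*. The other nodes are *hidden*, and a *hidden set* is a nonempty set of hidden nodes. Define
$$H=L^{-1}I_S,\qquad Z=[\,H,\ \mathbf 1\,].$$
We observe $H^\top X_t$. Its autocovariances $H^\top\Phi_X(l)H$, $l\in\mathbb Z$, form the *sensor spectrum*. The injection autocovariances $\Phi_X(l)$ are known.

**[A] Spectral diversity:** The linear span of $\{\Phi_X(l)\}$ contains every diagonal matrix.

For example, uncorrelated AR(1) injections with distinct coefficients satisfy [A], by the Vandermonde determinant.

**Lemma 1.** *Under [A], networks $L$ and $L'$ have the same sensor spectrum if and only if $(L'-L)H=0$. The "if" direction holds for all injections.*

The sensors *determine the conductances* if no other network on $G$ with the same shunts has the same sensor spectrum. A *rival* of $L$ is a network $L'\ne L$ on any graph, planar or not, with the same shunts, the same sensor spectrum and at most $|E|$ edges.

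**Remark 1** (Diversity is needed). If the $\Phi_X(l)$ span a space of dimension $q$, the sensor spectrum is determined by $qk^2$ rational functions of the conductances. By the constant rank theorem, identifying generic conductances requires $qk^2\ge|E|$. For a connected graph, white injections thus need $k\ge\sqrt{p-1}$, and bounded $k$ needs $q=\Omega(p)$.

## 3 Identifiability and Statistical Guarantees

### 3.1 Statement of main results

Let $\kappa(U)$ be the maximum number of vertex-disjoint paths from $U$ to $S$, with paths of length zero allowed.

**Theorem 1** (Known graph). *Let $L$ be a generic network on a connected planar graph, and assume [A]. The sensors determine the conductances if and only if*
$$|E(U)|\le\kappa(U)\,|U|-\binom{\kappa(U)+1}{2}\qquad\text{for all }U\subseteq V.\tag{1}$$

By Euler's formula, (1) is automatic when $\kappa(U)\ge3$. It therefore says two things. Every cycle has two disjoint paths to the sensors. Every set $U$ of at least two nodes that spans more than $2|U|-3$ edges has three.

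Call a node *exposed* if it lies in no hidden set with at most three neighbors. Sensors are exposed. By Menger's theorem, a hidden node is exposed exactly when it has four paths to $S$ that meet only at that node.

**Theorem 2** (Unknown shunts or unknown graph). *Let $L$ be a generic network on a connected planar graph $G$, and assume [A].*

*(a) Every network $L'$ on $G$ with the same sensor spectrum, whatever its shunts, satisfies $L'^{-1}e_j=L^{-1}e_j$ for all exposed $j$.*

*(b) If (1) holds, every rival satisfies the same identities.*

*(c) If every hidden set with at least two nodes has at least four neighbors, then $L$ has no rival. In particular, this holds when $G$ is 4-connected and $S$ is any set of four nodes.*

*(d) If $G$ is a triangulation with $p\ge5$ and $k\le3$, then $L$ has a rival.*

For estimation from $n$ samples, fix finitely many lags whose matrices $\Phi_X(l)$ span a space containing the diagonal matrices. For a network $M$, put $H_M=M^{-1}I_S$. Let $D_n(M)$ be the maximum over these lags of $\|\widehat\Phi(l)-H_M^\top\Phi_X(l)H_M\|_F$, where $\widehat\Phi$ is the sample autocovariance of the sensors.

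Let $\mathcal K$ consist of all networks with shunts $s$ and conductances at most a known bound. Among the $M\in\mathcal K$ with $D_n(M)\le n^{-1/4}$, let $\widehat L$ minimize first the number of edges and then $D_n$. If there is no such $M$, choose $\widehat L$ arbitrarily.

**Corollary 1.** *In the setting of Theorem 2(c), suppose that $L\in\mathcal K$ and $D_n(L)=O_P(n^{-1/2})$. Then $\widehat L$ has graph $G$ with probability tending to one, and $\|\widehat L-L\|_F=O_P(n^{-1/2})$.*

The hypothesis on $D_n(L)$ holds for Gaussian injections with absolutely summable autocovariances. It also holds for linear processes with absolutely summable coefficients and i.i.d. innovations with finite fourth moments [16]. The corollary concerns a fixed network: its constants depend on $L$, and the estimator searches over graphs.

### 3.2 Outline of technical analysis

For a matrix $W$ with $p$ rows, a *$W$-stress* of a graph is a symmetric matrix $\Omega$ supported on it with $\Omega W=0$. The graph is *$W$-free* if it has no nonzero $W$-stress. By Lemma 1, the sensors determine the conductances exactly when $G$ is $Z$-free.

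We prove freeness by sending one conductance to infinity. This contracts an edge while staying among frameworks that come from networks. Small cuts are removed by Kron reduction. To handle unknown graphs, we show that a rival must itself be generic. A diagonal rescaling then converts equality of shunts into equality of columns of the inverse.

### 3.3 Supporting lemmata

**Lemma 2** (Ranks). *For a generic network, $\operatorname{rank}H_U=\kappa(U)$ and $\operatorname{rank}Z_U=\min\{|U|,\kappa(U)+1\}$.*

Call $(G,S)$ *$m$-anchored* if every hidden set has at least $m$ neighbors.

**Lemma 3** (Anchored planar graphs). *Let $L$ be generic on $G$, and let $F\supseteq G$ be a planar graph on the same nodes. If $(G,S)$ is 3-anchored, then $F$ is $Z$-free. If it is 4-anchored, then $F$ is $H$-free.*

**Lemma 4** (Exposed nodes). *For a generic network on a connected planar graph $G$, every $H$-stress of $G$ annihilates $L^{-1}e_j$ for every exposed $j$.*

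**Lemma 5** (From known to unknown graphs). *Assume [A]. Let $L$ be generic on a $Z$-free graph $G$, planar or not, and let $L'$ be a rival. Then $L'$ is generic on its own graph. Moreover, $(L'-L)g=0$ for every vector $g$ annihilated by all $H$-stresses of $G$.*

## 4 Examples

*1) Arbitrary placement.* By Theorem 1, generic conductances are determined by:

- any one sensor on a tree;
- any two sensors on a 2-connected triangle-free planar graph, such as a square grid;
- any three sensors on a 3-connected planar graph.

*2) Generic frameworks can mislead.* Take the triangular prism, with $S$ one triangle and $P$ the other. The prism is $W$-free for a generic $6\times3$ matrix $W$. Nevertheless, $L_{VP}L_{PP}^{-1}L_{PV}$ is a nonzero $H$-stress for every network on it.

*3) Planarity matters.* Glue two copies of $K_5$ along an edge and delete that edge. Place three sensors on unshared nodes, using both copies. Condition (1) holds. However, each $K_5$ has a self-stress in $\mathbb R^3$, and a nonzero combination of the two vanishes on the deleted edge. So the conductances are not determined.

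## 5 Parallels with Other Structure Learning Problems

*1) Probing.* Injecting a unit current at each node of $S$ in turn, and reading all potentials, yields $H$ directly. Theorems 1 and 2 therefore apply to such experiments without [A].

*2) Switch detection.* Suppose a planar layout $F$ of installed lines is known, but the set of operating lines is not. If the operating network is generic and 3-anchored, Lemma 3 shows that it is the unique solution, supported on $F$, of the linear system $MH=I_S$, $M\mathbf 1=s$. If it is 4-anchored, the shunts need not be known.

## 6 Conclusion and Future Work

Spectral diversity lets a bounded number of sensors identify arbitrarily large planar networks. For a known graph, our criterion is exact. For an unknown graph, four is the optimal number of sensors over 4-connected planar networks, but we have proved only that the condition in Theorem 2(c) is sufficient. An exact criterion for topology remains open here, as do sample bounds explicit in $p$ and an efficient search over graphs.

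## Appendix A. Proofs of All Technical Results

For a hidden set $P$, the equation $(LH)_P=0$ gives
$$H_P=-L_{PP}^{-1}L_{P,N(P)}H_{N(P)}.\tag{2}$$
We use Menger's theorem in the following form.

**(M)** Every $U$ is contained in a disjoint union $P\cup B$, where $|B|=\kappa(U)$, the set $P$ is empty or hidden, and $N(P)\subseteq B$.

In particular, $\kappa(U)\ge\min\{|U|,m\}$ for an $m$-anchored pair.

### A.1 Spectra and ranks

*Proof of Lemma 1.* Under [A], the sensor spectrum determines $H^\top e_ie_i^\top H$ for each $i$, and hence the squared entries of $H$. Since $H\ge0$, it determines $H$. Conversely, $H$ determines the sensor spectrum. Finally, $L'^{-1}I_S=H$ is equivalent to $(L'-L)H=0$. ∎

*Proof of Lemma 2.* By (M) and (2), $\operatorname{rank}H_U\le\kappa(U)$. For the reverse inequality, consider a network that keeps only the edges of $\kappa(U)$ disjoint paths from $U$ to $S$. The submatrix of its $H$ indexed by the ends of these paths is diagonal and positive. Now apply (G).

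For a positive vector $r$, let $R=\operatorname{diag}(r)$. Replacing $L$ by $RLR$ replaces
$$H\ \text{ by }\ R^{-1}HR_{SS}^{-1},\qquad Z\ \text{ by }\ R^{-1}[\,HR_{SS}^{-1},\ r\,].\tag{3}$$
If $\kappa(U)<|U|$, choose $r$ with $r_U$ outside the column space of $H_U$. The second formula follows from (G). ∎

### A.2 Splitting and contraction

**Lemma A.1** (Splitting). *Partition the index set into $V_1,T,V_2$. Let $\Omega$ be symmetric, with $\Omega W=0$ and $\Omega_{V_1V_2}=0$, and suppose that $W_T$ has independent rows. Then $\Omega=\Omega_1+\Omega_2$, where each $\Omega_i$ is symmetric, annihilates $W$, vanishes outside $(V_i\cup T)^2$, and agrees with $\Omega$ on the rows $V_i$.*

*Proof.* Let $\Omega_0$ agree with $\Omega$ on the rows and columns $V_1$ and vanish elsewhere. Then $Q=\Omega_0W$ vanishes outside the rows $T$. Hence $W_T^\top Q_T=W^\top\Omega_0W$ is symmetric.

Choose $J$ with $W_TJ=I$, and put $M=(Q_TJ)^\top$. Multiplying $W_T^\top Q_T=Q_T^\top W_T$ on the left by $J^\top$ gives $Q_T=MW_T$. Multiplying this on the right by $J$ gives $M^\top=M$. Obtain $\Omega_1$ by subtracting $M$ from the $T\times T$ block of $\Omega_0$, and set $\Omega_2=\Omega-\Omega_1$. ∎

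We need two published results on contraction.

- A 3-connected graph with at least five vertices has an edge whose contraction is 3-connected (Tutte [17]).
- A 4-connected graph that is not 4-regular has an edge whose contraction is 4-connected (Fontet and Martinov; see [18]).

When we contract an edge, the new node is a sensor if either end was.

**Lemma A.2.** *Let $m\in\{3,4\}$, and let $(G,S)$ be $m$-anchored with $S\ne V$. Some edge with a hidden end can be contracted so that the pair remains $m$-anchored.*

*Proof.* Identifying two sensors leaves the hidden sets unchanged and cannot enlarge their neighborhoods. So an edge that works after such an identification lifts to one that works before it. We may therefore assume that identifying any two sensors destroys the $m$-anchored property.

Form $\widehat G$ by gluing two copies of $G$ along $S$ and making $S$ a clique. We have $|S|\ge m$, because $N(V\setminus S)\subseteq S$. After deleting fewer than $m$ vertices of $\widehat G$, every component contains a sensor, and the remaining sensors form a clique. Thus $\widehat G$ is $m$-connected. It has at least $m+2$ vertices, and a sensor with a hidden neighbor has degree at least $m+1$.

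Hence $\widehat G/e$ is $m$-connected for some edge $e$. By symmetry, assume that both ends of $e$ lie in the first copy. Identifying these ends in that copy gives an $m$-anchored pair. Otherwise, fewer than $m$ vertices of $\widehat G/e$ would separate a hidden set from the hidden nodes of the second copy. By our assumption, $e$ does not join two sensors, so it is the required edge. ∎

*Proof of Lemma 3.* Let $W=Z$ in the 3-anchored case and $W=H$ in the 4-anchored case. By Lemma 2, any four or fewer rows of $W$ are independent.

We induct on the number of hidden nodes. If there are none, $H$ is invertible and the claim is clear. Otherwise, let $uv$ be the edge given by Lemma A.2. Suppose that $F$ has a nonzero $W$-stress, and choose $U$ minimal such that some nonzero stress vanishes outside $U\times U$.

*Step 1: at most two common neighbors.* Let $C$ be the set of common neighbors of $u$ and $v$ in $F[U]$, with $C=\varnothing$ unless $u,v\in U$. Suppose $|C|\ge3$. In a plane drawing, some triangle $T=\{u,v,c\}$ with $c\in C$ separates two other members of $C$. Since $T$ is a clique, Lemma A.1 splits the stress into two stresses of $F$ on proper subsets of $U$. This contradicts minimality, so $|C|\le2$.

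*Step 2: shorting the edge.* Put $b=b_{uv}$, $\rho=b^\top L^{-1}b>0$ and $\delta^\top=b^\top W$. By the Sherman–Morrison formula, the matrix corresponding to $W$ for the network $L+tbb^\top$ is
$$W_t=W-\frac{t}{1+t\rho}L^{-1}b\,\delta^\top,\qquad\text{with}\qquad b^\top W_t=\frac{\delta^\top}{1+t\rho}.\tag{4}$$
Let $\Pi$ be the $p\times(p-1)$ zero-one matrix that identifies $u$ and $v$. As $t\to\infty$, the limit $W_\infty$ has equal rows $u$ and $v$, so $W_\infty=\Pi\overline W$.

Since $\Pi^\top b=0$, equation (4) gives $\Pi^\top L\Pi\,\overline W=\Pi^\top LW$. Thus $\overline W$ is the corresponding matrix for the network $\Pi^\top L\Pi$ on $G/uv$. This network is generic, because its parameters are sums over disjoint groups of the original parameters. By induction, $F/uv$ is $\overline W$-free.

*Step 3: the limiting stress.* By (G), for every $t>0$ there is a nonzero $W_t$-stress of $F$ vanishing outside $U\times U$. Write it as
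$$\Omega_t+\alpha_t(1+t\rho)bb^\top,\qquad(\Omega_t)_{uv}=0.$$
Here $\alpha_t=0$ unless $u,v\in U$, so $\Omega_t$ also vanishes outside $U\times U$. Normalize $(\Omega_t,\alpha_t)$ and pass to a subsequential limit $(\Omega,\alpha)\ne0$. By (4),
$$\Omega W_\infty+\alpha b\delta^\top=0.\tag{5}$$
Multiplying by $\Pi^\top$ shows that $\Pi^\top\Omega\Pi$ is a $\overline W$-stress of $F/uv$, so it is zero. For $i,j\notin\{u,v\}$, this means
$$\Omega_{ij}=0,\qquad\Omega_{vj}=-\Omega_{uj},\qquad\Omega_{vv}=-\Omega_{uu}.$$
In particular, row $u$ of $\Omega$ vanishes outside $C\cup\{u\}$. Row $u$ of (5) becomes
$$\Omega_{uu}(W_\infty)_u+\sum_{c\in C}\Omega_{uc}(W_\infty)_c+\alpha\delta^\top=0.$$
The rows of $W$ indexed by $C\cup\{u,v\}$ are independent. Each row of $W_\infty$ differs from the same row of $W$ by a multiple of $\delta^\top=W_u-W_v$. So the vectors in the last display are independent, and all their coefficients vanish. Hence $(\Omega,\alpha)=0$, a contradiction. ∎

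### A.3 Small cuts and the proof of Theorem 1

**Lemma A.3** (Kron reduction). *Let $L$ be generic on a connected planar graph. Let $P$ be hidden, with $T=N(P)$ and $|T|\le3$, and suppose that some component of $G[P]$ is adjacent to all of $T$. Form $G^\circ$ by deleting $P$ and making $T$ a clique. Then $G^\circ$ is connected and planar, and the Schur complement $L^\circ$ of $L_{PP}$ is a generic network on $G^\circ$. The matrices $L^{-1},H,Z$ restrict to their counterparts for $L^\circ$, and $\kappa$ is unchanged.*

*Proof.* Contract that component to one node and delete the rest of $P$. Then replace this node, which has degree at most three, by a clique on its neighbors. These operations preserve planarity and connectedness.

Let $O=V\setminus P$. The row sums of $L^\circ$ are $s_O-L_{OP}L_{PP}^{-1}s_P>0$. For distinct $a,c\in T$, the reduction subtracts $\gamma_{ac}=L_{aP}L_{PP}^{-1}L_{Pc}>0$ from $L_{ac}$. So $L^\circ$ is a network on $G^\circ$.

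Scaling $L_{aP}$ and $L_{Pa}$ by $t_a$ multiplies $\gamma_{ac}$ by $t_at_c$. As $|T|\le3$, the $\gamma_{ac}$ are therefore algebraically independent. All corrections depend only on the rows $P$ of $L$, and the diagonal and edge entries of $L_{OO}$ are algebraically independent of those rows. Thus $L^\circ$ is generic.

Finally, $(L^\circ)^{-1}=(L^{-1})_{OO}$, and Lemma 2 gives the claim about $\kappa$. ∎

We use two further published results.

- If $ac$ is an edge of a 2-connected graph, its vertices can be ordered from $a$ to $c$ so that every other vertex has an earlier and a later neighbor [19].
- A graph with $|E(U)|\le2|U|-3$ for all $|U|\ge2$ has no nonzero self-stress at a generic placement in $\mathbb R^2$ (Pollaczek-Geiringer and Laman; see [20]).

**Lemma A.4.** *Let $L$ be generic, let $(G,S)$ be 2-anchored, and let $P$ be hidden with $T=N(P)=\{a,c\}$. Suppose that $K=G[P\cup T]$ satisfies $|E(U)|\le2|U|-3$ for all $|U|\ge2$. Then $K$ is $Z_{P\cup T}$-free.*

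*Proof.* The matrix $H_T$ has rank two. By (2), the column space of $H_{P\cup T}$ is
$$\mathcal H=\{\phi\in\mathbb R^{P\cup T}:\ \phi_P=-L_{PP}^{-1}L_{PT}\phi_T\}.$$
By (G), it suffices to find one choice of the rows $P$ of $L$ for which no nonzero symmetric matrix supported on $K$ annihilates both $\mathcal H$ and $\mathbf 1$.

The graph $K+ac$ is 2-connected, so order its vertices as above. Choose $\xi_i$ strictly increasing in this order, and $r_i>0$, so that the points $(r_i,r_i\xi_i)$ are generic. This is possible because these conditions describe an open set of placements.

Orient the edges of $K$ in increasing order. Every edge lies on a directed path from $a$ to $c$. Summing unit flows along all these paths gives a flow that is positive on every edge and conserved on $P$. Give each edge a weight equal to its flow divided by the increment of $\xi$ along it.

The Laplacian $L_0$ with these weights and no shunts satisfies $(L_0\xi)_P=(L_0\mathbf 1)_P=0$, and $(L_0)_{PP}$ is invertible. With $R=\operatorname{diag}(r)$, the matrix $R^{-1}L_0R^{-1}$ has $\mathcal H=\operatorname{span}\{r,R\xi\}$. A symmetric matrix supported on $K$ that annihilates $\mathbf 1$, $r$ and $R\xi$ is a self-stress of the generic placement. It is therefore zero. ∎

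*Proof of Theorem 1.* Suppose (1) fails for $U$, and write $\kappa=\kappa(U)\le|U|$. The rows of $H_U$ are points in a space of dimension $\kappa$. The rigidity matrix of such a framework has rank at most $\kappa|U|-\binom{\kappa+1}2$. Hence some nonzero $\Omega=\sum_{ij\in E(U)}\omega_{ij}b_{ij}b_{ij}^\top$ annihilates $H$. For small $t$, the network $L+t\Omega$ has the same graph, shunts and sensor spectrum as $L$.

Conversely, assume (1) for the sets with $\kappa(U)\le2$. We show by induction on $p$ that every $Z$-stress $\Omega$ of $G$ is zero. Lemma 3 covers the 3-anchored case, so two cases remain.

*Case 1: some hidden set $P$ has one neighbor.* Put $T=N(P)$. Every nonempty subset of $P\cup T$ has $\kappa=1$, so $G[P\cup T]$ is a forest by (1). Split $\Omega$ at $T$ using Lemma A.1, with $V_1=P$.

If $\Omega_1$ had a nonzero off-diagonal entry, a leaf of its support would give a dependence between two rows of $Z$, contrary to Lemma 2. So $\Omega_1$ is diagonal, and it is zero because it annihilates $\mathbf 1$. The matrix $\Omega_2$ is a stress of $G^\circ=G-P$, and it vanishes by Lemma A.3 and induction.

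*Case 2: the pair is 2-anchored but not 3-anchored.* Choose a hidden set $P$ with two neighbors such that $P\cup N(P)$ is maximal, and put $T=N(P)$. Every component of $G[P]$ is adjacent to both nodes of $T$, so Lemma A.3 applies.

We check that $G^\circ$ inherits the hypothesis. Only sets $U\supseteq T$ can gain an edge. If such a set has $\kappa(U)\le2$, then $\kappa(U\cup P)\le2$ by (2) and Lemma 2. By (M), $U\cup P\subseteq P'\cup B$, where $|B|\le2$ and $N(P')\subseteq B$. The set $P'$ is nonempty because $|U\cup P|\ge3$, and so $N(P')=B$ because the pair is 2-anchored. Maximality forces $U=T$, which satisfies (1).

Now split $\Omega$ at $T$. The part $\Omega_2$ is a stress of $G^\circ$, so it vanishes by induction. Hence $\Omega=\Omega_1$ is a stress of $G[P\cup T]$. Every subset of $P\cup T$ with at least two nodes has $\kappa=2$, so (1) and Lemma A.4 give $\Omega=0$. ∎

### A.4 Unknown topology

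*Proof of Lemma 4.* We induct on $p$. If the pair is 4-anchored, Lemma 3 applies. Otherwise, let $m\le3$ be the smallest number of neighbors of a hidden set. Passing to a component, choose a connected hidden set $P$ such that $T=N(P)$ has $m$ elements. The pair is $m$-anchored, so $H_T$ has independent rows. Split a given $H$-stress at $T$ as $\Omega_1+\Omega_2$, with $V_1=P$.

Let $j$ be exposed and $g=L^{-1}e_j$. Then $j\notin P$, so $g$ satisfies the same relation (2) as the columns of $H$. Choose $z$ with $g_T=H_Tz$. Then $g=Hz$ on $P\cup T$, and hence $\Omega_1g=0$.

The node $j$ remains exposed in $G^\circ$. Indeed, the neighborhood in $G^\circ$ of a hidden set $P'$ equals $N(P')$ if $P'$ misses $T$, and equals $N(P'\cup P)$ otherwise. Lemma A.3 and induction give $\Omega_2g=0$. ∎

*Proof of Lemma 5.* Since $G$ is $Z$-free, $L$ is the unique solution of the linear system
$$M\text{ symmetric and supported on }G,\qquad MH=I_S,\qquad M\mathbf 1=s.\tag{6}$$
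Its entries therefore lie in the field generated over $\mathbb Q$ by $H$ and $s$. Since $H=L'^{-1}I_S$ and $s=L'\mathbf 1$, they lie in the field generated by $L'$. That field has transcendence degree at least $|E|+p$, and it is generated by the at most $|E|+p$ parameters of $L'$. So $L'$ is generic on its graph $G'$.

Regard $H$ and $s$ in (6) as rational functions of $L'$. By (G) for $G'$, the coefficient matrix and the augmented matrix of (6) have locally constant ranks. The system thus remains solvable when $L'$ is replaced by $RL'R$, where $R=\operatorname{diag}(r)$ and $r$ is near $\mathbf 1$.

Let $M$ be a solution of this perturbed system, and put $L_r=R^{-1}MR^{-1}$. By (3),
$$L_rH=I_S,\qquad L_r\,r=L'r.$$
The first identity says that $L_r-L$ is an $H$-stress of $G$. Therefore
$$g^\top(L'-L)r=g^\top(L_r-L)r=0.$$
This holds for an open set of vectors $r$, so $(L'-L)g=0$. ∎

*Proof of Theorem 2.* (a) The difference $L'-L$ is an $H$-stress of $G$. Lemma 4 gives $L'L^{-1}e_j=e_j$.

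(b) The graph is $Z$-free by Theorem 1. Apply Lemmas 4 and 5.

(c) By (M), the hypothesis implies
$$|U|\le\kappa(U)+1\qquad\text{whenever }\kappa(U)\le3.\tag{7}$$
For these sets, the right side of (1) equals $\binom{|U|}2$. So (1) holds. Suppose that $L'$ is a rival, with graph $G'$. By (b), $L'-L$ annihilates $L^{-1}e_j$ for every exposed $j$.

A node $u$ that is not exposed is hidden and has degree $d\le3$. Let $U=\{u\}\cup N(u)$. By (2), (7) and Lemma 2, $H_U$ has rank $d$. Up to scale, its rows have exactly one linear dependence, given by row $u$ of $L$.

By Lemma 5, $L'$ is generic, so Lemma 2 also applies to $G'$. Applying (M) in $G'$ gives $U\subseteq P'\cup B'$, where $|B'|=d$, the set $P'$ is hidden, and its neighbors in $G'$ lie in $B'$. The rows of $H$ indexed by $P'\cup B'$ have rank $d$. By Lemma 2 and (7), applied in $G$, there are at most $d+1$ of them. Thus $P'\cup B'=U$, and $P'$ is a single node $u'$.

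Row $u'$ of $L'$ is now a dependence among the rows of $H_U$, so it equals $\lambda$ times row $u$ of $L$. Comparing row sums gives $s_{u'}=\lambda s_u$, so $\lambda>0$. The only positive entry in a row of a network is the diagonal one. Hence $u'=u$ and $\lambda=1$, which gives $(L'-L)e_u=0$.

The vectors $e_u$ for unexposed $u$, together with $L^{-1}e_j$ for exposed $j$, form a basis, because principal submatrices of $L^{-1}$ are invertible. So $L'=L$, a contradiction.

If $G$ is 4-connected and $k=4$, deleting at most three nodes leaves a connected graph containing a sensor. The hypothesis of (c) therefore holds.

(d) Add a non-edge $f$ to $G$. The resulting graph has $3p-5$ edges, and the rows of $H$ are points of $\mathbb R^k\subseteq\mathbb R^3$, distinct by Lemma 2. So some nonzero $\Omega=\sum_{ij\in E\cup\{f\}}\omega_{ij}b_{ij}b_{ij}^\top$ annihilates $H$. Choose its sign so that $\omega_f\ge0$. Since
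$$\sum_{ij}\omega_{ij}\|H_i-H_j\|^2=\operatorname{Tr}(H^\top\Omega H)=0,$$
some edge of $G$ has $\omega_{ij}<0$. Increase $t$ until the first conductance of $L+t\Omega$ on $E$ vanishes. This network is a rival. ∎

*Proof of Corollary 1.* With probability tending to one, $L$ is feasible. On this event, $\widehat L$ has at most $|E|$ edges, and its population autocovariances at the chosen lags are within $2n^{-1/4}$ of the true ones.

The members of $\mathcal K$ with at most $|E|$ edges form a compact set. On this set, the population discrepancy is continuous, and by Theorem 2(c) it vanishes only at $L$. Hence $\widehat L\to L$ in probability. With probability tending to one, $\widehat L$ then contains every edge of $G$, and therefore no others.

On that event, $D_n(\widehat L)\le D_n(L)=O_P(n^{-1/2})$. As in Lemma 1, the squared entries of $\widehat H=\widehat L^{-1}I_S$ are within $O_P(n^{-1/2})$ of those of $H$. Since $H>0$ and $\widehat H\ge0$, we get $\widehat H-H=O_P(n^{-1/2})$. Finally,
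$$(\widehat L-L)Z=[\,\widehat L(H-\widehat H),\ 0\,],$$
and the map $\Omega\mapsto\Omega Z$ is injective on symmetric matrices supported on $G$. ∎
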